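# Conditional Preferences in Logic Programs with Ordered Disjunction: Bounds on the Number of Truth Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a logic program with ordered disjunction (LPOD), the head of a rule ranks alternatives and the body says when the ranking applies. Charalambidis, Rondogiannis and Troumpoukis select the most preferred models of an LPOD by taking its minimal models in a four-valued logic, filtering them, and minimizing under a fixed ordering. One of their motivations is a program in which one preference depends on the outcome of another. We ask whether a semantics of this form, given enough truth values, can handle all acyclic conditional preferences. We require only that it never select an answer set that can be turned into another answer set by improving a single choice.

We prove that no finite number of truth values suffices, whatever the truth tables, if the ordering is invariant under renaming of atoms. An infinite-valued semantics of the same form meets a stronger requirement. For dependencies of depth at most $D$, the least number of truth values lies between $D+1$ and $2D+3$. If models are compared literal by literal, and each choice is binary and depends directly on at most $c$ others, the least height of a suitable finite ordering of truth values is exactly $\lceil (1+c+\cdots+c^{D-1})/2\rceil$.

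**Keywords:** Ordered Disjunction, Answer Sets, Many-Valued Logic, Conditional Preferences.

## 1 Introduction

Logic programs with ordered disjunction (LPODs) allow rules whose head is a ranked list $C_1\times\cdots\times C_n$ of literals. When the body holds, one of these literals must hold, and earlier ones are better. Since the body of one rule may mention the alternatives of another, LPODs can state *conditional* preferences: which engine we want may depend on which car we buy.

The original semantics (Brewka 2002; Brewka et al. 2004) compares answer sets by inspecting how well they satisfy each rule. Charalambidis, Rondogiannis and Troumpoukis (2021), henceforth CRT, replaced this comparison by an ordering of the models themselves. They record failed preferences in the models with a new truth value $F^*$, and they minimize the set of literals that have this value. One of their arguments for this semantics is that it gives the expected answer on a program with a conditional preference, where the original semantics does not. As we show in Section 3, a small variation of that program defeats the new semantics. This raises the question: *how many truth values does an ordering of models need in order to respect conditional preferences?*

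Conditional preferences have been studied extensively through CP-nets (Boutilier et al. 2004), and they can be approximated by weights or ranks computed from a given net (Domshlak et al. 2003; Brewka et al. 2003). In the approach of CRT, however, one logic and one ordering must serve all programs. To our knowledge, the cost of this uniformity has not been examined.

We consider all semantics that have the same form as that of CRT: take the minimal models, filter them, and minimize under an ordering that does not depend on the program. We consider programs that consist of an acyclic network of preference rules together with ordinary rules that determine what is available. Our contributions are the following:

- We prove that every such semantics with $k$ truth values and a renaming-invariant ordering fails on a program of depth at most $k$. It selects an answer set in which one choice can be improved while everything else stays the same. No assumption is made about the truth tables or the first minimization (Theorem 1).

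- We define an infinite-valued semantics of the same form for all LPODs. It retains the original answer sets, and on the programs above it gives every preference priority over those that depend on it (Theorem 2).

- We determine the cost of bounded depth. With a renaming-invariant ordering, depth $D$ needs at least $D+1$ truth values, and $2D+3$ suffice (Theorem 3). For finite-valued orderings that compare models literal by literal, as that of CRT does, we determine the exact height needed for binary choices with a bounded number of parents (Theorem 4).

Section 2 gives the background. Sections 3 and 4 present the problem and the main ideas informally, and Sections 5–8 contain the results. Section 9 discusses related work. All proofs are in the appendices.

## 2 Background on LPODs and their Four-Valued Semantics

A literal is an atom $A$ or its strong negation $\neg A$. A set of literals is *consistent* if it contains no pair $A,\neg A$.

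**Definition 1.** An LPOD is a finite set of rules of the form
$$C_1\times\cdots\times C_n\leftarrow A_1,\ldots,A_m,\ \mathit{not}\,B_1,\ldots,\mathit{not}\,B_l \tag{1}$$
where $n\ge1$ and the $C_i$, $A_i$, $B_i$ are literals.

Rule (1) is *applicable* in a set $M$ of literals if $M$ contains every $A_i$ and no $B_i$. The set $M$ is a *model* of a program if it contains a head literal of every applicable rule. The *degree* of an applicable rule in a model $M$ is the least $j$ with $C_j\in M$. An inapplicable rule has degree 1.

**Definition 2** (Brewka et al. 2004). The reduct $P^M$ contains $C_j\leftarrow A_1,\ldots,A_m$ for every rule (1) of $P$ and every $j$ such that $C_j\in M$ and $M\cap\{C_1,\ldots,C_{j-1},B_1,\ldots,B_l\}=\emptyset$. An *answer set* of $P$ is a consistent model $M$ of $P$ that is the least model of $P^M$.

The original semantics compares the degrees of the rules in two answer sets by one of three criteria, called *inclusion*, *cardinality* and *Pareto*. We need these only for the examples.

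CRT interpret literals in $F<F^*<T^*<T$. Conjunction is minimum. The value of $\mathit{not}\,v$ is $T$ if $v\le F^*$, and $F$ otherwise. The value of $u\times v$ is $v$ if $u=F^*$, and $u$ otherwise. A rule is satisfied if its head has at least the value of its body. The most preferred models are obtained as follows:

1. Take the models that are minimal under the pointwise order generated by $F\prec F^*$ and $F\prec T^*\prec T$.
2. Keep those that are *solid* (no literal has value $T^*$) and whose set of literals of value $T$ is consistent.
3. Among these, take the ones whose set of literals of value $F^*$ is minimal under inclusion.

The *collapse* of a model is its set of literals of value $T$. Collapse is a bijection from the models that survive step 2 to the answer sets (CRT, Theorem 1 and Lemmas 5 and 6).

## 3 Some Issues with Conditional Preferences

### 3.1 Dependent Preferences are Secondary

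**Example 1.** CRT discuss the following program, up to the names of the atoms. They attribute it to Balduccini and Mellarkod (2003).

```
mercedes × bmw.
gas × diesel ← mercedes.
¬gas.
```

We can have a diesel Mercedes or a BMW. The original criteria retain both. CRT argue that the Mercedes should win, because the second preference arises only from the choice made for the first. Their semantics delivers this: the $F^*$-sets are {gas} for the Mercedes and {mercedes, gas, diesel} for the BMW.

### 3.2 Improving a Single Choice

**Example 2.** Let us also state an engine preference for the BMW:

```
mercedes × bmw.
gas × diesel ← mercedes.
diesel × gas ← bmw.
```

(a) Add the fact `¬gas`. We can have a diesel Mercedes or a diesel BMW. These differ only in the make, and we prefer a Mercedes. The degrees of the three rules are $(1,2,1)$ and $(2,1,1)$, so all three original criteria retain the BMW. The semantics of CRT discards it.

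(b) Add instead the fact `¬mercedes`. We can have a diesel BMW or a gas BMW. These differ only in the engine, and for a BMW we prefer diesel. This time the original criteria give the expected answer. However, the $F^*$-sets are {mercedes, gas} and {mercedes, diesel}, so the semantics of CRT retains the gas BMW.

In (b), the value $F^*$ passes from `mercedes` to `gas` through a rule that does not apply. The same propagation produces the right answer in Example 1, so one cannot simply remove it. One might hope instead to distinguish several kinds of $F^*$. We will see that no finite number of kinds is enough.

## 4 An Intuitive Overview of the Approach

Conditional preferences allow long sequences of improvements, because improving one choice can reverse our preferences about later ones. With $s$ atoms and depth $D$, such a sequence can have length of order $s^D$. On the other hand, an ordering that ignores the names of atoms cannot rank two interpretations that use each truth value equally often. With $k$ truth values, its chains have fewer than $(s+1)^{k-1}$ steps.

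These two facts do not yet conflict. A semantics may represent the same answer set by different interpretations in different programs. It may also remove unwanted answer sets during the first minimization. A long sequence of answer sets therefore need not give a long chain of interpretations.

To force such a chain, we make a configuration available when some dealer both stocks it and delivers it. For every configuration and dealer, we put exactly one of these two rules into the program, at random. A single interpretation holds too little information to violate all the missing rules for several better configurations. We can therefore add a missing rule that the currently selected model already satisfies. That model survives the first minimization, but it is now unacceptable, so the new selected model must lie strictly below it. Repeating this step gives the chain.

For the positive results, we attach a numerical *grade* to the values true and false. Rules pass grades from their bodies to their heads. In the infinite-valued semantics, the grade of a choice measures how far that choice, and the choices it depends on, fall short of our wishes.

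## 5 Conditional Programs and Preferential Semantics

**Definition 3.** A *network* is a set $\Pi$ of rules, together with pairwise disjoint sets of literals $X_1,\ldots,X_r$ and sets $\mathrm{pa}(i)\subseteq\{1,\ldots,i-1\}$. The $X_i$ are called *decisions*, their elements *options*, and the $X_j$ with $j\in\mathrm{pa}(i)$ the *parents* of $X_i$. We require the following:

- Every decision has at least two options.
- Every rule belongs to a decision $X_i$. Its head lists each option of $X_i$ once, and its body consists of one option from each parent.
- Every decision has at least one rule, and at most one for each choice of options of its parents.

The network is *complete* if there is a rule for every such choice. A *conditional program* is an LPOD $\Pi\cup Q$, where $\Pi$ is a network and the head of each rule of $Q$ is a single literal that is not an option.

The *ancestors* of a decision are its parents, their parents, and so on. Its *depth* is 1 if it has no parents, and otherwise one more than the largest depth of a parent. The depth of a program is the largest depth of a decision. The programs of Section 3 are conditional programs of depth 2. Throughout, restrictions on depth, parents and options concern $\Pi$ only.

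**Lemma 1.** Let $M$ be an answer set of a conditional program and let $X_i$ be a decision. Either no rule of $X_i$ is applicable in $M$ and $M\cap X_i=\emptyset$, or exactly one is applicable and $|M\cap X_i|=1$.

We write $e_M(i)$ for the number of options that precede the chosen one in the applicable rule of $X_i$. If no rule of $X_i$ is applicable, $e_M(i)=0$. Two answer sets *agree* on $X_i$ if they have the same intersection with it.

**Definition 4.** Let $M$ and $N$ be answer sets of a conditional program.

- $N$ is an *improving flip* of $M$ if, for some $i$, they coincide outside $X_i$ and $e_N(i)<e_M(i)$.
- $N$ *improves on* $M$ if they disagree on some decision, and $e_N(i)<e_M(i)$ whenever they disagree on $X_i$ but agree on all its ancestors.

An improving flip of $M$ improves on $M$. Both cases of Example 2 are flips. In Example 1, the Mercedes improves on the BMW.

We now define the class of semantics that we study.

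**Definition 5.** A *preferential semantics* consists of a set $V$ of truth values and, for every finite set $\Sigma$ of literals:

- a satisfaction relation between interpretations $I\in V^\Sigma$ and rules over $\Sigma$;
- a binary relation $\prec$ on $V^\Sigma$ and a set of *admissible* interpretations;
- a strict partial order $\sqsubset$ on $V^\Sigma$;
- a map *collapse* from interpretations to subsets of $\Sigma$.

Let $P$ be an LPOD whose set of literals is $\Sigma$. An interpretation is a model of $P$ if it satisfies every rule of $P$. A *candidate* is an admissible model $I$ for which there is no model $J\prec I$. A *most preferred model* is a $\sqsubset$-minimal candidate. We require that every most preferred model collapse to an answer set of $P$, and that one exist whenever $P$ has an answer set.

Satisfaction need not be given by truth tables. An answer set may be the collapse of many candidates, or of none.

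**Definition 6.** A preferential semantics is *invariant* if $I\sqsubset J$ implies $I\circ\sigma\sqsubset J\circ\sigma$ whenever $\Sigma$ consists of atoms and $\sigma$ is a permutation of $\Sigma$.

It is *pointwise* if there is a preorder $\sqsubseteq$ on $V$ such that $I\sqsubset J$ holds exactly when $I(L)\sqsubseteq J(L)$ for all $L$ and $J(L)\not\sqsubseteq I(L)$ for some $L$. Its *height* is then the largest number of steps in a strictly increasing chain of truth values.

Every pointwise semantics is invariant. So is every semantics whose ordering looks only at how often each truth value occurs. The semantics of CRT is pointwise of height 1: the value $F^*$ lies above the other values, which are equivalent.

**Definition 7.** A preferential semantics satisfies the *ceteris paribus principle* on a conditional program if no answer set is an improving flip of the collapse of a most preferred model. It satisfies the *priority principle* if no answer set improves on such a collapse.

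The priority principle generalizes the argument of CRT about Example 1, and it implies the ceteris paribus principle. All our lower bounds use only the weaker principle.

## 6 The Limits of Finite-Valued Semantics

Consider a complete network whose options are atoms. An *outcome* is a set consisting of one option from each decision. Exactly one rule of each decision is applicable in an outcome, so $e_O(i)$ and improving flips are defined for outcomes as above. An *improving sequence of length* $\ell$ is a sequence $O_0,\ldots,O_\ell$ of outcomes, each an improving flip of the preceding one. A *chain of length* $\lambda$ is a sequence $I_\lambda\sqsubset\cdots\sqsubset I_0$.

The following lemma is the main tool of the paper.

**Lemma 2.** Let $\Pi$ be a complete network with $w$ options, all atoms, that has an improving sequence of length $\ell\ge1$. Let $k,t\ge1$ and $q\ge d\ge1$ be integers such that
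$$(2k)^s<2^{td},\qquad\text{where } s=qw+t+1 .$$
Suppose that a preferential semantics with $k$ truth values satisfies the ceteris paribus principle on all conditional programs whose network consists of $q$ disjoint copies of $\Pi$. Then, over some set of $s$ atoms, its ordering $\sqsubset$ has a chain of length $(q-d+1)\ell$.

The next two lemmas show that chains are short and that improving sequences can be long.

**Lemma 3.** Consider a preferential semantics with $k$ truth values, and a set of $s$ atoms.

(a) If the semantics is invariant, every chain has length less than $(s+1)^{k-1}$.

(b) If it is pointwise of height $h$, every chain has length at most $hs$.

**Lemma 4.** (a) For any sets $\mathrm{pa}(i)\subseteq\{1,\ldots,i-1\}$, $1\le i\le r$, there is a complete network with these parents and two atoms per decision that has an improving sequence of length $\sum_i f_i$, where $f_i=1+\sum_{j\in\mathrm{pa}(i)}f_j$.

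(b) For every $r\ge1$, there is a complete network with $r$ decisions, each with three atoms and at most one parent, that has an improving sequence of length at least $2^r$.

We can now answer the question of the introduction.

**Theorem 1.** Every invariant preferential semantics with a finite number $k$ of truth values violates the ceteris paribus principle on some conditional program. Such a program can be found in each of the following classes:

(a) two options per decision, and depth at most $k$;

(b) two options and at most two parents per decision;

(c) three options and at most one parent per decision.

In class (c), every preference rule has at most one condition, just as in Example 1.

## 7 An Infinite-Valued Semantics for LPODs

We define a family of logics, which we use both here and in the next section. Let $G$, the set of *grades*, be $\mathbb N\cup\{\infty\}$ or a finite initial segment $\{0,\ldots,K\}$. The truth values are
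$$V_G=\{F_g: g\in G\}\cup\{T^*\}\cup\{T_g:g\in G\}.$$
The values $F_g$, $T^*$ and $T_g$ have *status* $F$, $T^*$ and $T$, respectively, and statuses are ordered by $F<T^*<T$.

Status extends to the parts of a rule. The status of $\mathit{not}\,B$ is $T$ if $B$ has status $F$, and $F$ otherwise. A body has the least status of its members, or $T$ if it is empty. A head has the status of its first literal whose status is not $F$, or $F$ if there is none. This is the here-and-there reading of ordered disjunction due to Cabalar (2011).

A *grading* is a function $\varphi(n,j,\delta,\gamma)$ with values in $G$. Here $1\le j\le n$, $0\le\delta\le n$, and $\gamma$ is a finite list of grades. We require $\varphi$ to be monotone in each entry of $\gamma$.

**Definition 8.** Given a grading $\varphi$, an interpretation satisfies rule (1) if both of the following hold:

(i) The status of the head is at least that of the body.

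(ii) If no literal of the rule has value $T^*$, then each $C_j$ has grade at least $\varphi(n,j,\delta,\gamma)$. Here $\gamma$ lists the grades of $A_1,\ldots,A_m,B_1,\ldots,B_l$. The number $\delta$ is 0 if the body has status $F$, and otherwise it is the position of the first head literal of status $T$.

Satisfaction thus depends only on the values of the literals of the rule and on their positions. We define it for whole rules, and assign no grades to compound formulas.

Let $\preceq$ be the partial order on $V_G$ given by $T^*\preceq T_g$ for all $g$, and by $F_g\preceq F_{g'}$ and $T_g\preceq T_{g'}$ for $g\le g'$. For interpretations, $J\prec I$ means that $J\ne I$ and $J(L)\preceq I(L)$ for all $L$. The collapse of $I$ is the set of literals of status $T$. An interpretation is admissible if it is solid and its collapse is consistent.

**Lemma 5.** For every grading and every LPOD $P$, collapse is a bijection from the candidates of $P$ to its answer sets. The candidate $I_M$ that collapses to $M$ carries the pointwise least grades that satisfy (ii) for all rules.

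A program therefore has finitely many candidates, and any choice of strict partial orders $\sqsubset$ completes these data to a preferential semantics.

**Definition 9.** The *graded semantics* has $G=\mathbb N\cup\{\infty\}$ and
$$\varphi(n,j,\delta,\gamma)=2(n-1)\sum\gamma+\max(\delta-1,0),$$
with the convention $0\cdot\infty=0$. Its ordering is pointwise: truth values are compared by their grades, and $T^*$ counts as having grade 0.

The second term of $\varphi$ counts the options that a rule passes over. The factor in the first term makes a loss in a condition outweigh any loss within the rule itself.

**Theorem 2.** The graded semantics is a pointwise preferential semantics for all LPODs. It satisfies the priority principle on every conditional program.

**Example 3.** In a conditional program, the graded semantics gives all options of a decision the same grade. For the programs of Section 3, the grades of (make, engine) are as follows.

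| Program | Selected | Discarded |
|---|---|---|
| Example 1 | diesel Mercedes $(0,1)$ | BMW $(1,2)$ |
| Example 2(a) | diesel Mercedes $(0,1)$ | diesel BMW $(1,2)$ |
| Example 2(b) | diesel BMW $(1,2)$ | gas BMW $(1,3)$ |

## 8 Programs of Bounded Depth

Once the depth is bounded, finitely many truth values suffice. Theorem 1(a) gives their number to within a constant factor.

**Theorem 3.** Let $D\ge1$. An invariant preferential semantics that satisfies the ceteris paribus principle on all conditional programs of depth at most $D$ has at least $D+1$ truth values. There is an invariant preferential semantics with $2D+3$ truth values that satisfies the priority principle on all these programs.

The ordering used in Theorem 3 compares counts of truth values lexicographically. Keeping the literal-by-literal comparison of CRT can be exponentially more expensive.

**Theorem 4.** Let $c,D\ge1$ and $\pi=1+c+\cdots+c^{D-1}$. Consider the conditional programs of depth at most $D$ with two options and at most $c$ parents per decision. Among the finite-valued pointwise preferential semantics that satisfy the ceteris paribus principle on all these programs, the least height is exactly $\lceil\pi/2\rceil$. This height is attained with $2\pi+3$ truth values.

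The least number of truth values in Theorem 4 therefore lies between $\lceil\pi/2\rceil+1$ and $2\pi+3$.

The theorem also marks the limit of the method of minimizing a set of marked literals under inclusion, since such an ordering has height at most 1. In any finite-valued logic, this method fails for $c=1$, $D=3$ and for $c=2$, $D=2$. For $c=1$, $D=2$, which covers Example 2, it satisfies the ceteris paribus principle in a suitable seven-valued logic.

## 9 Related and Future Work

Our framework abstracts the semantics of CRT, which builds on Pearce (1996) and Cabalar (2011). The use of $T^*$ and of solid minimal models in Section 7 comes from these works. Charalambidis et al. (2022) later showed that strong equivalence under the semantics of CRT is equivalence in its four-valued logic. Those papers study particular logics, whereas Theorem 1 concerns all finite-valued invariant semantics of the same form.

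Complete networks are acyclic CP-nets written as LPODs. Improving flips, long flipping sequences, and the counting of flips through parents are known from that setting (Boutilier et al. 2004). We claim no novelty for Lemma 4 and prove it only for completeness. Our ceteris paribus principle corresponds to optimality under feasible flips (Prestwich et al. 2004). The relation "improves on" follows the ordering queries of Boutilier et al. (2004) and the stronger preference statements of Wilson (2004).

Giving parents more weight than their children is also a known idea. Domshlak et al. (2003) approximate an acyclic CP-net by weighted and lexicographic soft constraints. Brewka et al. (2003) relate CP-nets to ranked preference rules, and Alviano et al. (2019) integrate CP-nets into answer set optimization. Our upper bounds adapt this idea so that the weights arise inside the minimal models, under an ordering independent of the program. The main new ingredient is Lemma 2, together with the lower bounds and the exact height that it yields.

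Indexed truth values were used for negation by Rondogiannis and Wadge (2005). Charalambidis et al. (2020) use infinitely many values for a lexicographic connective, and observe that nesting this connective requires them. There, a single truth value ranks an interpretation. Here the ranking may use the values of all literals together, so that observation does not give our bounds.

Some questions remain open. We do not know the exact number of truth values in Theorem 3. For binary decisions with at most one parent and unbounded depth, Theorem 4 excludes finite-valued pointwise semantics, but we do not know whether a finite-valued invariant one can satisfy the ceteris paribus principle. Finally, our lower bounds use many availability rules with long bodies, and they concern a single ordering applied to the candidates. They make no claim about restricted availability rules, or about procedures with further stages of selection.

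## References

Alviano, M., Romero, J. and Schaub, T. 2019. On the integration of CP-nets in ASPRIN. In *IJCAI 2019*.

Balduccini, M. and Mellarkod, V. 2003. CR-Prolog with ordered disjunction. In *Answer Set Programming (ASP 2003)*.

Boutilier, C., Brafman, R., Domshlak, C., Hoos, H. and Poole, D. 2004. CP-nets: A tool for representing and reasoning with conditional ceteris paribus preference statements. *Journal of Artificial Intelligence Research* 21.

Brewka, G. 2002. Logic programming with ordered disjunction. In *AAAI 2002*.

Brewka, G., Niemelä, I. and Syrjänen, T. 2004. Logic programs with ordered disjunction. *Computational Intelligence* 20.

Brewka, G., Niemelä, I. and Truszczyński, M. 2003. Answer set optimization. In *IJCAI 2003*.

Cabalar, P. 2011. A logical characterisation of ordered disjunction. *AI Communications* 24.

Charalambidis, A., Nomikos, C. and Rondogiannis, P. 2022. Strong equivalence of logic programs with ordered disjunction: A logical perspective. arXiv:2205.04882.

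Charalambidis, A., Papadimitriou, G., Rondogiannis, P. and Troumpoukis, A. 2020. Lexicographic logic: A many-valued logic for preference representation. arXiv:2012.10940.

Charalambidis, A., Rondogiannis, P. and Troumpoukis, A. 2021. A logical characterization of the preferred models of logic programs with ordered disjunction. *Theory and Practice of Logic Programming* 21. arXiv:2108.03369.

Domshlak, C., Rossi, F., Venable, K. B. and Walsh, T. 2003. Reasoning about soft constraints and conditional preferences: Complexity results and approximation techniques. In *IJCAI 2003*. arXiv:0905.3766.

Pearce, D. 1996. A new logical characterisation of stable models and answer sets. In *Non-Monotonic Extensions of Logic Programming*.

Prestwich, S., Rossi, F., Venable, K. B. and Walsh, T. 2004. Constrained CP-nets. In *CILC 2004*.

Rondogiannis, P. and Wadge, W. W. 2005. Minimum model semantics for logic programs with negation-as-failure. *ACM Transactions on Computational Logic* 6.

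Wilson, N. 2004. Extending CP-nets with stronger conditional preference statements. In *AAAI 2004*.

## Appendix A. Proofs of Section 5

**Proof of Lemma 1.** We use induction on $i$. By the induction hypothesis, $M$ contains at most one option of each parent of $X_i$. Hence at most one rule of $X_i$ is applicable.

Since $M$ is the least model of $P^M$, each member of $M\cap X_i$ is the head of a rule of $P^M$ whose body is contained in $M$. That rule comes from an applicable rule of $X_i$, and each rule of $P$ contributes at most one rule to $P^M$. So $M\cap X_i$ is empty if no rule of $X_i$ is applicable, and has at most one element otherwise. In the latter case it is nonempty, because $M$ is a model of $P$. ∎

## Appendix B. Proofs of Section 6

An improving flip at $X_i$ lowers $e(i)$ and leaves $e(1),\ldots,e(i-1)$ unchanged. The vector $(e(1),\ldots,e(r))$ therefore decreases lexicographically along an improving sequence. In particular, such a sequence never repeats an outcome.

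**Proof of Lemma 2.** Put $\lambda=(q-d+1)\ell$, and let $\Pi'$ be the union of $q$ disjoint copies of $\Pi$.

*Step 1: outcomes with many improving flips.* To each vector $v\in\{0,\ldots,\ell\}^q$, associate the outcome of $\Pi'$ that, in the $j$-th copy, is at position $v_j$ of the given improving sequence. Distinct vectors give distinct outcomes. Let $\mathcal O$ be the set of these outcomes, so that $|\mathcal O|\le2^s$. Call $\sum_j v_j$ the *weight* of the outcome.

If $O\in\mathcal O$ has weight less than $\lambda$, then at most $q-d$ coordinates of its vector equal $\ell$. At least $d$ coordinates can therefore be increased by one. Fix a set $S(O)\subseteq\mathcal O$ of $d$ outcomes obtained in this way. Each is an improving flip of $O$, with weight one greater.

*Step 2: availability rules.* Let $U=\{\mathit{ok},u_1,\ldots,u_t\}$ consist of new atoms. For $O\in\mathcal O$ and $1\le a\le t$, define the rules
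$$E(O,a,0):\quad u_a\leftarrow O\qquad\qquad E(O,a,1):\quad \mathit{ok}\leftarrow u_a,\,O$$
where $O$ in a body stands for the list of its atoms. For a set $\mathcal E$ of such rules, put
$$P(\mathcal E)=\Pi'\cup\{\mathit{ok}\leftarrow\mathit{not}\ \mathit{ok}\}\cup\{u_a\leftarrow\mathit{ok}:1\le a\le t\}\cup\mathcal E .$$
All these are conditional programs with network $\Pi'$, and they all have the same set $\Sigma$ of $s$ atoms. Call $O\in\mathcal O$ *available* if $\mathcal E$ contains both $E(O,a,0)$ and $E(O,a,1)$ for some $a$.

We claim that the answer sets of $P(\mathcal E)$ are exactly the sets $O\cup U$ with $O$ available.

By Lemma 1, completeness and induction on the decisions, the options in an answer set form an outcome. Every model contains $\mathit{ok}$, and hence all of $U$. So every answer set has the form $O\cup U$ for an outcome $O$ of $\Pi'$.

Every set of this form is a consistent model. In its reduct, the rules that come from $\Pi'$ derive exactly the atoms of $O$, one decision after another. The rule $\mathit{ok}\leftarrow\mathit{not}\ \mathit{ok}$ disappears, and the remaining rules are unchanged. Rules $E(O',\cdot,\cdot)$ with $O'\ne O$ never fire. Until $\mathit{ok}$ has been derived, $u_a$ can be derived only by $E(O,a,0)$. Thus $\mathit{ok}$ is derived exactly when $O$ is available, and in that case all of $U$ is derived. This proves the claim.

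*Step 3: choosing half of the rules.* Choose independent uniform bits $\beta(O,a)$ for $O\in\mathcal O$ and $1\le a\le t$. Let $I\in V^\Sigma$, and let $O$ have weight less than $\lambda$. Say that $I$ is *blocked at* $O$ if, for every $O'\in S(O)$ and every $a$,
$$I\text{ satisfies }E(O',a,\beta(O',a))\quad\text{and}\quad I\text{ does not satisfy }E(O',a,1-\beta(O',a)).$$

Whether $I$ satisfies a given rule does not depend on $\beta$. For fixed $I$ and $O$, at most one assignment to the $td$ bits involved therefore makes $I$ blocked at $O$. The probability that some $I$ is blocked at some $O$ is at most
$$k^s\cdot2^s\cdot2^{-td}<1.$$
Fix $\beta$ for which this does not happen, and let
$$\mathcal E_\beta=\{E(O,a,\beta(O,a)):O\in\mathcal O,\ 1\le a\le t\}.$$
No outcome is available under $\mathcal E_\beta$. Adding any one missing rule for an outcome makes that outcome available and affects no other.

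*Step 4: the descent.* For $0\le j\le\lambda$, we construct an outcome $O_j\in\mathcal O$ of weight $j$, a program $P_j=P(\mathcal E_j)$ with $\mathcal E_j\supseteq\mathcal E_\beta$, and a most preferred model $I_j$ of $P_j$. They will satisfy:

- the outcomes available in $P_j$ are exactly $O_0,\ldots,O_j$;
- if $j>0$, then $O_j\in S(O_{j-1})$ and $I_j\sqsubset I_{j-1}$.

Let $O_0$ be the outcome of weight 0. Obtain $\mathcal E_0$ by adding to $\mathcal E_\beta$ one missing rule for $O_0$. Then $P_0$ has an answer set, so it has a most preferred model $I_0$.

Suppose that the construction has reached $j<\lambda$. The answer sets of $P_j$ are $O_0\cup U,\ldots,O_j\cup U$, and each except the last has an improving flip among them. By the ceteris paribus principle, $I_j$ collapses to $O_j\cup U$.

The interpretation $I_j$ satisfies all of $\mathcal E_\beta$ and is not blocked at $O_j$. So there are $O_{j+1}\in S(O_j)$ and $a$ such that $I_j$ satisfies $E(O_{j+1},a,1-\beta(O_{j+1},a))$. Add this rule to obtain $P_{j+1}$.

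Now $I_j$ is an admissible model of $P_{j+1}$. Every model of $P_{j+1}$ is a model of $P_j$, so no model $J$ of $P_{j+1}$ has $J\prec I_j$. Thus $I_j$ is a candidate of $P_{j+1}$. It is not most preferred, because the answer set $O_{j+1}\cup U$ is an improving flip of its collapse. There are finitely many candidates and $\sqsubset$ is a strict partial order, so $P_{j+1}$ has a most preferred model $I_{j+1}\sqsubset I_j$.

We obtain $I_\lambda\sqsubset\cdots\sqsubset I_0$, as required. ∎

**Proof of Lemma 3.** (a) Suppose that $I\sqsubset J$ and that $I$ and $J$ use each truth value equally often. Then $J=I\circ\sigma$ for some permutation $\sigma$. Invariance gives
$$I\sqsubset I\circ\sigma\sqsubset I\circ\sigma^2\sqsubset\cdots.$$
Since $\sigma$ has finite order, $I\sqsubset I$, which is impossible. The members of a chain therefore have distinct vectors of counts. Such a vector is determined by $k-1$ of its entries, each in $\{0,\ldots,s\}$. A chain thus has at most $(s+1)^{k-1}$ members.

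(b) Let $\rho(v)\le h$ be the largest number of steps in a strictly increasing chain of truth values that ends at $v$. If $v\sqsubseteq v'$, then $\rho(v)\le\rho(v')$, and the inequality is strict when $v'\not\sqsubseteq v$. Hence $I\sqsubset J$ implies $\sum_L\rho(I(L))<\sum_L\rho(J(L))$. These sums are integers between 0 and $hs$. ∎

**Proof of Lemma 4.** (a) Let $X_i=\{x_i,y_i\}$. A rule of $X_i$ has head $x_i\times y_i$ if its body contains an even number of atoms $x_j$, and head $y_i\times x_i$ otherwise. Start from $\{y_1,\ldots,y_r\}$, where $e(i)=1$ for all $i$. Repeatedly flip the decision of largest index with $e(i)=1$. The process ends with $e(i)=0$ for all $i$.

The number $e(i)$ changes only when $X_i$ or one of its parents is flipped. A flip of $X_i$ changes it from 1 to 0. A parent is flipped only when $e(i)=0$. That flip reverses the applicable head of $X_i$, and so changes $e(i)$ to 1. Hence the number of flips of $X_i$ is one more than the total number of flips of its parents. By induction, this number is $f_i$.

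(b) Let $X_i=\{x_i,y_i,z_i\}$. Take the fact $x_1\times y_1\times z_1$ and, for $i>1$, the rules
$$x_i\times y_i\times z_i\leftarrow x_{i-1},\qquad z_i\times y_i\times x_i\leftarrow y_{i-1},\qquad x_i\times y_i\times z_i\leftarrow z_{i-1}.$$
Start from $\{z_1,\ldots,z_r\}$, where $e(i)=2$ for all $i$. Repeatedly take the largest $i$ with $e(i)>0$, and replace the chosen option of $X_i$ by its immediate predecessor in the applicable head. The process ends with $e(i)=0$ for all $i$.

Every such step lowers $e(i)$ by one and either adds or removes $y_i$. If $i<r$, it therefore reverses the applicable head of $X_{i+1}$, and changes $e(i+1)$ from 0 to 2. The numbers of flips satisfy $f_1=2$ and $f_{i+1}=2+2f_i$, so $f_r\ge2^r$. ∎

**Proof of Theorem 1.** Suppose that the principle holds throughout one of the three classes. The restrictions that define each class are preserved by taking disjoint copies of a network.

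Fix $d$ with $2^d>4k^2$. Consider a complete network of atoms in the class, with $w$ options and an improving sequence of length $\ell\ge1$. Put $q=d$ and $t=dw+1$. Then $s=2t$, and
$$(2k)^s=(4k^2)^t<2^{td}.$$
Lemma 2 gives a chain of length $\ell$. By Lemma 3(a),
$$\ell<(2dw+3)^{k-1}. \tag{2}$$
We contradict (2) in each class.

*Class (a).* Take $k$ layers of $b$ decisions. Each decision outside the first layer has all decisions of the preceding layer as parents. In Lemma 4(a), a decision in layer $j$ has $f_i\ge b^{j-1}$. Thus $\ell\ge b^k$ and $w=2kb$, which contradicts (2) for large $b$.

*Class (b).* Take $r$ decisions with $\mathrm{pa}(i)=\{i-2,i-1\}\cap\{1,\ldots,r\}$. Then $f_i\ge f_{i-1}+f_{i-2}$ for $i\ge3$, so $\ell$ grows exponentially in $r$, while $w=2r$. This contradicts (2) for large $r$.

*Class (c).* Lemma 4(b) gives $\ell\ge2^r$ with $w=3r$, which again contradicts (2) for large $r$. ∎

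## Appendix C. Proofs of Section 7

**Proof of Lemma 5.** Consider an interpretation whose literals have status $T$ on $H$, status $T^*$ on $M\setminus H$, and status $F$ elsewhere, where $H\subseteq M$. We first show:

(∗) Condition (i) holds for all rules of $P$ if and only if $M$ is a model of $P$ and $H$ is a model of $P^M$.

Take a rule of the form (1). If some $B_i$ is in $M$, then the body has status $F$, the rule is inapplicable in $M$, and it contributes nothing to $P^M$. Otherwise, (i) amounts to two implications:

- if all $A_i$ are in $M$, then some $C_j$ is in $M$;
- if all $A_i$ are in $H$, then the first such $C_j$ is in $H$.

The first says that $M$ satisfies the rule. Given the first, the second says that $H$ satisfies its reduct. This proves (∗).

Now fix a model $M$ of $P$, and consider solid interpretations with collapse $M$. The number $\delta$ is then fixed for each rule. Together, the conditions (ii) say that the assignment $g\in G^\Sigma$ of grades satisfies $g\ge\Phi_M(g)$. Here $\Phi_M(g)(L)$ is the largest grade demanded of $L$ by a rule, or 0 if there is no demand. The map $\Phi_M$ is monotone on the complete lattice $G^\Sigma$. By the Knaster–Tarski theorem, there is a least solution $g_M$. Let $I_M$ be the solid interpretation with collapse $M$ and grades $g_M$.

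Suppose that $M$ is an answer set. By (∗), $I_M$ is an admissible model. Let $J\preceq I_M$ be a model. The literals whose status in $J$ is not $F$ are exactly those of $M$. By (∗), those of status $T$ form a model $H\subseteq M$ of $P^M$, so $H=M$. Thus $J$ is solid, and its grades satisfy (ii). They are at least $g_M$, and so $J=I_M$. Hence $I_M$ is a candidate.

Conversely, let $I$ be a candidate with collapse $M$. By admissibility and (∗), $M$ is a consistent model of $P$ and a model of $P^M$. Let $H\subseteq M$ be the least model of $P^M$. Obtain $J\preceq I$ by assigning $T^*$ to the literals of $M\setminus H$. By (∗), $J$ satisfies (i). It also satisfies (ii), because a rule without a literal of value $T^*$ has the same values in $J$ as in $I$.

Minimality gives $J=I$. Hence $H=M$, and $M$ is an answer set. Finally, $I_M$ is a model with $I_M\preceq I$, so $I=I_M$. ∎

**Proof of Theorem 2.** The first assertion follows from Lemma 5. For the second, let $M$ be an answer set of a conditional program, and define recursively
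$$p_M(i)=2(|X_i|-1)\sum_{j\in\mathrm{pa}(i)}p_M(j)+e_M(i).$$
These numbers are finite.

Give grade $p_M(i)$ to every option of $X_i$, and grade 0 to all other literals. This assignment satisfies (ii). Indeed, a rule with one head literal demands 0. A rule of $X_i$ demands the first term of $p_M(i)$, plus $e_M(i)$ if it is applicable. Conversely, every decision has a rule, so induction on $i$ shows that any solution gives the options of $X_i$ grade at least $p_M(i)$. These are therefore the grades of $I_M$.

Let $N$ be an answer set that improves on $M$. Call $X_i$ *affected* if $M$ and $N$ disagree on $X_i$ or on one of its ancestors. We prove by induction on $i$ that $p_N(i)<p_M(i)$ if $X_i$ is affected, and that $p_N(i)=p_M(i)$ otherwise.

*Case 1: $X_i$ is not affected.* Its parents are not affected, and $e_N(i)=e_M(i)$. Hence $p_N(i)=p_M(i)$.

*Case 2: $X_i$ is affected, but no parent is.* Then $M$ and $N$ disagree on $X_i$ and agree on all its ancestors, so $e_N(i)<e_M(i)$. The sums over the parents are equal. Hence $p_N(i)<p_M(i)$.

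*Case 3: some parent is affected.* The sum over the parents is smaller for $N$ by at least 1, while $e_N(i)-e_M(i)\le|X_i|-1$. Hence
$$p_N(i)\le p_M(i)-2(|X_i|-1)+(|X_i|-1)<p_M(i).$$

Some decision is affected, so $I_N\sqsubset I_M$. Since $I_M$ is the only candidate that collapses to $M$, no most preferred model collapses to $M$. ∎

## Appendix D. Proofs of Section 8

**Proof of Theorem 3.** By Theorem 1(a), an invariant semantics with $k\le D$ truth values violates the ceteris paribus principle on a program of depth at most $D$. This gives the lower bound.

For the upper bound, take $G=\{0,\ldots,D\}$, so that $|V_G|=2D+3$. Define
$$\varphi(n,j,\delta,\gamma)=\begin{cases}\min(D,\,1+\max\gamma)&\text{if }n\ge2\text{ and }j\le\delta,\\[2pt] 0&\text{otherwise,}\end{cases}$$
where the maximum of the empty list is 0. Let $\#_g(I)$ be the number of literals of value $F_g$ in $I$. Put $I\sqsubset J$ if $(\#_1(I),\ldots,\#_D(I))$ is lexicographically smaller than $(\#_1(J),\ldots,\#_D(J))$. By Lemma 5, this defines an invariant preferential semantics.

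Let $M$ be an answer set of a conditional program of depth at most $D$. Only applicable rules of the network demand a positive grade. The body of such a rule consists of the chosen options of the parents. Induction on $i$ therefore gives the grades of $I_M$: the chosen option of $X_i$, and the $e_M(i)$ options that precede it in the applicable rule, have grade equal to the depth of $X_i$. All other literals have grade 0. Consequently, for $1\le g\le D$,
$$\#_g(I_M)=\sum_{X_i\text{ of depth }g}e_M(i).$$

Let $N$ be an answer set that improves on $M$, and let $g$ be the least depth of a decision on which they disagree. If $X_i$ has depth at most $g$, then $M$ and $N$ agree on all its ancestors. So $e_N(i)=e_M(i)$ if they agree on $X_i$, and $e_N(i)<e_M(i)$ otherwise. The counts of $I_N$ and $I_M$ thus coincide at all indices below $g$, and $\#_g(I_N)<\#_g(I_M)$. Hence $I_N\sqsubset I_M$, and no most preferred model collapses to $M$. ∎

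**Proof of Theorem 4.** *Lower bound.* Suppose that a pointwise semantics with $k$ truth values and height $h$ satisfies the principle on the given class. Consider a complete network of atoms in the class, with $r$ decisions and an improving sequence of length $\ell\ge1$.

For a positive integer $\nu$, put $q=\nu^3$ and $d=t=\nu^2$. Then $s=2r\nu^3+\nu^2+1$, and $(2k)^s<2^{\nu^4}$ for all large $\nu$. Lemmas 2 and 3(b) give
$$(\nu^3-\nu^2+1)\,\ell\le h\,(2r\nu^3+\nu^2+1).$$
Dividing by $\nu^3$ and letting $\nu$ tend to infinity, we obtain
$$\ell\le2hr. \tag{3}$$

Now take $D-1$ layers of $c$ decisions, followed by one layer of $b$ decisions. Each decision outside the first layer has all decisions of the preceding layer as parents. In Lemma 4(a), a decision in layer $j$ has $f_i=1+c+\cdots+c^{j-1}$. Hence $\ell\ge b\pi$, and (3) gives
$$b\pi\le2h\,\bigl(c(D-1)+b\bigr).$$
Letting $b$ tend to infinity yields $\pi\le2h$. Since $h$ is an integer, $h\ge\lceil\pi/2\rceil$.

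*Upper bound.* Take $G=\{0,\ldots,\pi\}$, so that $|V_G|=2\pi+3$. Let $\varphi=0$ for $n=1$, and for $n\ge2$ let
$$\varphi(n,j,\delta,\gamma)=\min\Bigl(\pi,\ \sum\gamma+\max(\delta-1,0)\Bigr).$$
Give $F_g$ the *level* $\lceil g/2\rceil$, give $T_g$ the level $\lfloor g/2\rfloor$, and give $T^*$ the level 0. Compare truth values by level. By Lemma 5, this defines a pointwise preferential semantics of height $\lceil\pi/2\rceil$.

For an answer set $M$ of a program in the class, put
$$p_M(i)=\sum_{j\in\mathrm{pa}(i)}p_M(j)+e_M(i).$$
Since $e_M(i)\le1$, induction shows that $p_M(i)\le1+c+\cdots+c^{g-1}\le\pi$ when $X_i$ has depth $g$. The truncation at $\pi$ therefore has no effect. As in the proof of Theorem 2, $I_M$ gives grade $p_M(i)$ to both options of $X_i$, and grade 0 to all literals that are not options.

Let the answer set $N$ be an improving flip of $M$ at $X_i$. Then $p_N(j)=p_M(j)$ for $j<i$, and $p_N(i)=p_M(i)-1$. For $j>i$, we show $p_N(j)\le p_M(j)$ by induction:

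- If $i\notin\mathrm{pa}(j)$, then $e_N(j)=e_M(j)$, and the sum over the parents does not increase.
- If $i\in\mathrm{pa}(j)$, then this sum decreases by at least 1, while $e_N(j)\le e_M(j)+1$.

A literal outside $X_i$ thus keeps its status and does not increase its grade. Its level does not increase either.

It remains to consider the two options of $X_i$. Put $p=p_M(i)\ge1$. The option chosen in $M$ changes from $T_p$ to $F_{p-1}$. Its level is unchanged, because $\lceil(p-1)/2\rceil=\lfloor p/2\rfloor$. The option chosen in $N$ changes from $F_p$ to $T_{p-1}$. Its level decreases, because $\lfloor(p-1)/2\rfloor=\lceil p/2\rceil-1$.

Therefore $I_N\sqsubset I_M$, and no most preferred model collapses to $M$. ∎
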